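# Inverse Parametric Linear Programming via Convex Liftings: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara showed that a continuous piecewise affine (PWA) function on a finite polyhedral partition of a possibly unbounded polyhedron is recovered by a parametric linear program with one scalar auxiliary variable. This note derives their result from a single identity for a maximum of finitely many terms. The identity gives the optimizer and its uniqueness together, and it requires no distinction between bounded and unbounded regions. It also gives the constraints in closed form: for a function with $n_u$ components on a convexly liftable partition with $N$ regions, $2n_uN$ inequalities suffice besides those of the domain. Other partitions are first refined.

**Keywords** Inverse parametric linear programming · Convex liftings · Continuous piecewise affine functions

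## 1 Introduction

PWA functions arise in control theory as solutions of parametric linear and quadratic programs, notably in explicit model predictive control [2]. The inverse optimality problem goes in the other direction: a function is given, and one looks for a convex program that has it as its solution. For continuous nonlinear control laws, this was studied in [1].

Two constructions are known for a continuous PWA function $f$ with $n_u$ components. Hempel, Goulart and Lygeros [4] write each component as a difference of convex functions. They recover $f$ as a linear image of the solution of a linear program with up to $2n_u$ variables. Nguyen et al. use a convex lifting $\zeta$ of the partition and minimize the lifting coordinate over a polyhedron $\Pi$ generated by the graph of $(\zeta,f)$. This needs only one auxiliary variable. Bounded partitions are treated in [8, 11] and unbounded ones in [6, 10].

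The proof in [10] works with the faces of $\Pi$. It associates with each region a facet of an intermediate polyhedron, lifts this facet to a face of $\Pi$ using a proposition of [8], and proves uniqueness by a separate argument on faces. The passage to arbitrary partitions relies on a theorem of [9].

Here we reprove both results of [10], Theorems 2.3 and 2.4, without examining any face of $\Pi$. Let $\ell_i$ and $f_i$ be the affine pieces of $\zeta$ and $f$. For small $\epsilon>0$, all $x$ in the domain and all $u$, we show that

$$\max_i\big\{\ell_i(x)+\epsilon\|u-f_i(x)\|_\infty\big\}=\zeta(x)+\epsilon\|u-f(x)\|_\infty .$$

Minimizing the left side over $u$ is a linear program with one auxiliary variable. The right side shows that its only minimizer is $u=f(x)$. The sole result used without proof is the Minkowski–Weyl theorem, and it serves only to define $\Pi$.

## 2 Notation and Definitions

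We write $\mathcal I_N=\{1,\dots,N\}$, $\|\cdot\|$ for the maximum norm, and $\oplus$ for the Minkowski sum. A polyhedron is a finite intersection of closed halfspaces, the whole space included.

The Minkowski–Weyl theorem [12] states that the nonempty polyhedra are exactly the sets $\operatorname{conv}(V)\oplus\operatorname{cone}(R)$ with $V\neq\emptyset$ and $R$ finite, where $\operatorname{cone}(\emptyset)=\{0\}$. If the polyhedron has a vertex, one may take its vertices for $V$ and its extreme rays for $R$.

**Definition 1** A *polyhedral partition* of a polyhedron $\mathcal X\subseteq\mathbb R^{n_x}$ is a finite family $\{\mathcal X_i\}_{i\in\mathcal I_N}$ of full-dimensional polyhedra, called regions, with disjoint interiors and union $\mathcal X$. Two regions are *neighbors* if their intersection has dimension $n_x-1$.

**Definition 2** A *convex lifting* of the partition is a function $\zeta:\mathcal X\to\mathbb R$, together with affine functions $\ell_i(x)=a_i^Tx+b_i$, such that for each $i\in\mathcal I_N$

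$$\zeta\ge\ell_i\ \text{ on }\mathcal X,\quad\text{with equality exactly on }\mathcal X_i. \tag{1}$$

A partition that has a convex lifting is *convexly liftable*.

This is a restatement of [10, Definition 2.3]. By (1), $\zeta=\max_i\ell_i$ on $\mathcal X$, the $\ell_i$ are distinct, and

$$\mathcal X_i=\{x\in\mathcal X\mid \ell_i(x)\ge\ell_j(x)\ \text{ for all } j\in\mathcal I_N\}. \tag{2}$$

We also need the textbook fact that a point outside a full-dimensional polyhedron violates a facet inequality.

**Lemma 1** *Let $\mathcal S\subseteq\mathbb R^{n_x}$ be a full-dimensional polyhedron given by finitely many affine inequalities $\varphi_k\ge0$, and let $x\notin\mathcal S$. Then, for some $k$, $\varphi_k(x)<0$ and $\mathcal S\cap\{\varphi_k=0\}$ has dimension $n_x-1$.*

*Proof* Discard redundant inequalities one at a time. The remaining functions are nonconstant, hence positive on $\operatorname{int}(\mathcal S)$, and one of them, $\varphi_k$, is negative at $x$. By irredundancy, some point $y$ violates this inequality and no other remaining one. A segment from $\operatorname{int}(\mathcal S)$ to $y$ crosses the hyperplane $\{\varphi_k=0\}$ at a point where all the other remaining inequalities are strict. Thus $\mathcal S$ contains a nonempty relatively open part of this hyperplane. □

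## 3 Problem Statement

Let $\{\mathcal X_i\}_{i\in\mathcal I_N}$ be a polyhedral partition of a polyhedron $\mathcal X\subseteq\mathbb R^{n_x}$. Let $f:\mathcal X\to\mathbb R^{n_u}$ be a continuous PWA function on it, so that

$$f(x)=f_i(x):=H_ix+g_i\quad\text{for }x\in\mathcal X_i .$$

Each $f_i$ is regarded as an affine map on all of $\mathbb R^{n_x}$. We seek a polyhedron $Q\subseteq\mathbb R^{n_x}\times\mathbb R\times\mathbb R^{n_u}$ such that, for every $x\in\mathcal X$, the linear program

$$\min_{z,u}\ z\quad\text{subject to}\quad(x,z,u)\in Q \tag{3}$$

has a unique optimal solution, whose $u$-component is $f(x)$. The scalar $z$ is the auxiliary variable.

## 4 Properties of Convex Liftings

### 4.1 Earlier Results

Continuous PWA functions are differences of convex ones [5]. It is also classical that their convexity can be tested between neighboring regions; see [3, Proposition 3.6]. Hence a large multiple of a convex lifting makes any continuous scalar PWA function on the same partition convex. Lemma 2 below is an explicit vector-valued form of this principle. In the language of Veselý and Zajíček [13], it implies that $\zeta/\epsilon$ is a control function for $f$. Its proof borrows the step of passing to a better neighbor from the simplex method.

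The refinement in Lemma 3 is the hyperplane arrangement used in [9, 10]. The lifting we give for it is the standard one from the theory of arrangements and zonotopes [14, Lecture 7].

None of these results is used as a premise below. What this note contributes is the identity (6) and the resulting proof of the theorems of [10].

### 4.2 An Identity for Convexly Liftable Partitions

Let $\zeta$ be a convex lifting, and let $\mathcal X_i,\mathcal X_j$ be neighbors. Both $\ell_j-\ell_i$ and $f_j-f_i$ vanish on $\mathcal X_i\cap\mathcal X_j$, hence on its affine hull, which is a hyperplane. Since $\ell_j-\ell_i$ is not identically zero, every affine function vanishing on this hyperplane is a multiple of it. Therefore

$$f_j-f_i=(\ell_j-\ell_i)\,c_{ij}\quad\text{for some }c_{ij}\in\mathbb R^{n_u}. \tag{4}$$

Fix $\epsilon>0$ such that

$$\epsilon\|c_{ij}\|<1\quad\text{for all neighbors }\mathcal X_i,\mathcal X_j. \tag{5}$$

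**Lemma 2** *If $\zeta$ is a convex lifting and $\epsilon>0$ satisfies (5), then for all $x\in\mathcal X$ and $u\in\mathbb R^{n_u}$,*

$$\max_{i\in\mathcal I_N}\big\{\ell_i(x)+\epsilon\|u-f_i(x)\|\big\}=\zeta(x)+\epsilon\|u-f(x)\| . \tag{6}$$

*Proof* Let $i$ attain the maximum. It suffices to show that $x\in\mathcal X_i$, since then $\ell_i(x)=\zeta(x)$ and $f_i(x)=f(x)$.

Suppose $x\notin\mathcal X_i$, and apply Lemma 1 to the description (2). As $x$ satisfies the inequalities of $\mathcal X$, we obtain $j$ such that $\ell_j(x)>\ell_i(x)$ and $\mathcal X_i\cap\{\ell_i=\ell_j\}$ has dimension $n_x-1$. By (1), this set is $\mathcal X_i\cap\mathcal X_j$, so the two regions are neighbors. Now (4) and (5) give

$$\epsilon\|u-f_i(x)\|-\epsilon\|u-f_j(x)\|\ \le\ \epsilon\|f_j(x)-f_i(x)\|\ <\ \ell_j(x)-\ell_i(x).$$

So the $j$th term of the maximum exceeds the $i$th, a contradiction. □

### 4.3 Partitions Without a Convex Lifting

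**Lemma 3** *For every polyhedral partition of a polyhedron $\mathcal X$, there is a convexly liftable partition of $\mathcal X$ each of whose regions lies in one of the original regions.*

*Proof* Choose nonconstant affine functions $\varphi_1,\dots,\varphi_K$ such that each $\mathcal X_i$ is the intersection of some of the halfspaces $\{\varphi_k\ge0\}$. For $s\in\{-1,1\}^K$, put

$$\zeta=\sum_k|\varphi_k|,\qquad \ell_s=\sum_k s_k\varphi_k,\qquad \mathcal Y_s=\{x\in\mathcal X\mid s_k\varphi_k(x)\ge0\text{ for all }k\}.$$

Then $\zeta\ge\ell_s$ on $\mathcal X$, with equality exactly on $\mathcal Y_s$, which is (1).

Keep only the full-dimensional $\mathcal Y_s$. They cover $\mathcal X$, because their union is closed and contains the dense set of interior points of $\mathcal X$ at which no $\varphi_k$ vanishes. Their interiors are disjoint, because $s_k\varphi_k>0$ on $\operatorname{int}(\mathcal Y_s)$ for all $k$. Finally, an interior point of $\mathcal Y_s$ lies in some $\mathcal X_i$. This forces $s_k=1$ for every halfspace defining $\mathcal X_i$, so $\mathcal Y_s\subseteq\mathcal X_i$. □

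## 5 Solution of the Inverse Problem

Suppose first that the partition has a convex lifting $\zeta$, and let $\epsilon>0$ satisfy (5). We consider two constraint sets. The first is

$$P=\big\{(x,z,u)\ \big|\ x\in\mathcal X,\ \ \ell_i(x)+\epsilon\|u-f_i(x)\|\le z\ \text{ for all }i\in\mathcal I_N\big\}. \tag{7}$$

Each norm constraint amounts to $2n_u$ linear inequalities. So $P$ is a polyhedron, given by $2n_uN$ inequalities together with those of $\mathcal X$.

The second is the set used in [10]. Write $\mathcal X_i=\operatorname{conv}(V_i)\oplus\operatorname{cone}(R_i)$ with $V_i,R_i$ finite. Let $A_i(x)=(x,\ell_i(x),f_i(x))$, with linear part $\widehat A_i(r)=(r,a_i^Tr,H_ir)$, and put

$$\Pi=\operatorname{conv}\Big(\bigcup_i A_i(V_i)\Big)\oplus\operatorname{cone}\Big(\bigcup_i\widehat A_i(R_i)\Big). \tag{8}$$

Taking the vertices for $V_i$ and the extreme rays for $R_i$ gives the set (2.7) of [10]. Allowing arbitrary generators also covers regions that have no vertex. The case $Q=\Pi$ of the following theorem is thus [10, Theorem 2.3].

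**Theorem 1** *Let $f$ be a continuous PWA function on a polyhedral partition of a polyhedron $\mathcal X$, and let $\zeta$ be a convex lifting of this partition. Let $Q=\Pi$, or let $Q=P$ with $\epsilon>0$ satisfying (5). Then, for every $x\in\mathcal X$, problem (3) has the unique optimal solution $(z,u)=(\zeta(x),f(x))$.*

*Proof* By Lemma 2,

$$P=\big\{(x,z,u)\ \big|\ x\in\mathcal X,\ \ z\ge\zeta(x)+\epsilon\|u-f(x)\|\big\}.$$

Hence $P$ contains the graph $\Gamma=\{(x,\zeta(x),f(x))\mid x\in\mathcal X\}$, and every other point of $P$ has $z>\zeta(x)$. The conclusion therefore holds for any set $Q$ with $\Gamma\subseteq Q\subseteq P$, and in particular for $P$.

It remains to check that $\Gamma\subseteq\Pi\subseteq P$. The first inclusion holds because $\Gamma$ is the union of the sets

$$A_i(\mathcal X_i)=\operatorname{conv}\big(A_i(V_i)\big)\oplus\operatorname{cone}\big(\widehat A_i(R_i)\big).$$

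For the second, take a linear inequality defining $P$. It holds on $\Gamma$, hence at $A_i(v)$ and at $A_i(v)+t\widehat A_i(r)$ for all $v\in V_i$, $r\in R_i$ and $t\ge0$. Dividing by $t$ and letting $t\to\infty$ shows that its homogeneous version holds at $\widehat A_i(r)$. So the inequality holds on $\Pi$. □

Dropping the liftability assumption gives [10, Theorem 2.4].

**Theorem 2** *Let $f$ be a continuous PWA function on any polyhedral partition of a polyhedron $\mathcal X$. There is a parametric linear program (3), with one scalar auxiliary variable, that has for every $x\in\mathcal X$ a unique optimal solution, whose $u$-component is $f(x)$.*

*Proof* The function $f$ is affine on each region of the convexly liftable partition of Lemma 3. Apply Theorem 1 to that partition with $Q=P$. □

The construction can be summarized as follows.

**Algorithm 1** Construction of the linear program

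*Input:* A continuous PWA function $f$ on a polyhedral partition of a polyhedron.
*Output:* The constraint set of (3).

1. If no convex lifting is given, use the partition and the lifting of Lemma 3.
2. For each pair of neighbors, compute the vector in (4) as
$$c_{ij}=\frac{(H_j-H_i)(a_j-a_i)}{(a_j-a_i)^T(a_j-a_i)}.$$
3. Choose $\epsilon>0$ satisfying (5), and return the polyhedron (7).

Once the lifting is known, no vertex enumeration or convex hull computation is needed. In the count $2n_uN$, however, $N$ is the number of regions after step 1, which may be much larger than the original number. We do not claim that the count is minimal; see [7] on reducing the size of such formulations.

**Remark 1** If a ray $r$ belongs to two regions $\mathcal X_i$ and $\mathcal X_j$, it does not matter which of them is used to lift it in (8). The homogeneous version of the $j$th constraint of (7), evaluated at $\widehat A_i(r)$, reads $\epsilon\|(H_i-H_j)r\|\le(a_i-a_j)^Tr$. The same holds with $i$ and $j$ exchanged. Together these inequalities give $\widehat A_i(r)=\widehat A_j(r)$.

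**Remark 2** The quadratic version mentioned in [10] follows as well. On $P$ we have $z\ge\ell_1(x)$. So replacing the cost $z$ by $(z-\ell_1(x))^2$ leaves the unique optimal solution unchanged, for both $Q=P$ and $Q=\Pi$.

## 6 An Illustrative Example

Let $\mathcal X=\mathbb R^2$, write $\sigma=x_1+x_2$, and consider the saturated feedback $f(x)=\max\{-1,\min\{\sigma,1\}\}$. Its regions, its pieces and a convex lifting are:

| $i$ | $\mathcal X_i$ | $f_i$ | $\ell_i$ |
|---|---|---|---|
| 1 | $\sigma\le-1$ | $-1$ | $-\sigma-1$ |
| 2 | $-1\le\sigma\le1$ | $\sigma$ | $0$ |
| 3 | $\sigma\ge1$ | $1$ | $\sigma-1$ |

All three regions are unbounded and none has a vertex. From (4), $c_{12}=1$ and $c_{23}=-1$, so we may take $\epsilon=1/2$. Algorithm 1 yields

$$\min_{z,u}\ z\quad\text{subject to}\quad |u+1|\le2(z+\sigma+1),\quad|u-\sigma|\le2z,\quad|u-1|\le2(z-\sigma+1).$$

At $\sigma=2$, for instance, the last constraint forces $z\ge1$, with equality only if $u=1$. The point $(z,u)=(1,1)$ satisfies the other two constraints, so it is the unique solution, and indeed $f(x)=1$.

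## 7 Conclusions

On a convexly liftable partition of a polyhedron, the recovery of a continuous PWA function reduces to the identity (6), which is proved by comparing two neighboring regions. The identity gives a linear program in closed form, and the theorem for the polyhedron $\Pi$ of [10] follows from the inclusions $\Gamma\subseteq\Pi\subseteq P$. For any other polyhedral partition, a sum of absolute values provides a convex lifting of a refinement.

## References

1. M. Baes, M. Diehl, I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming. IEEE Trans. Autom. Control **53**(8), 1963–1967 (2008)
2. A. Bemporad, M. Morari, V. Dua, E.N. Pistikopoulos, The explicit linear quadratic regulator for constrained systems. Automatica **38**(1), 3–20 (2002)
3. M.-C. Brandenburg, M. Grillo, C. Hertrich, Decomposition polyhedra of piecewise linear functions, arXiv:2410.04907; conference version in *ICLR* (2025)
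4. A.B. Hempel, P.J. Goulart, J. Lygeros, Every continuous piecewise affine function can be obtained by solving a parametric linear program, in *European Control Conference* (2013), pp. 2657–2662
5. A. Kripfganz, R. Schulze, Piecewise affine functions as a difference of two convex functions. Optimization **18**, 23–29 (1987)
6. N.A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, Inverse parametric linear/quadratic programming problem for continuous PWA functions defined on polyhedral partitions of polyhedra, in *54th IEEE Conference on Decision and Control* (2015)
7. N.A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, On the complexity of the convex liftings-based solution to inverse parametric convex programming problems, in *European Control Conference* (2015)
8. N.A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, I. Necoara, Inverse parametric convex programming problems via convex liftings, in *19th IFAC World Congress* (2014)
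9. N.A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, I. Necoara, On the lifting problems and their connections with piecewise affine control law design, in *European Control Conference* (2014)
10. N.A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, I. Necoara, Fully inverse parametric linear/quadratic programming problems via convex liftings, Chap. 2 in *Developments in Model-Based Optimization and Control*, ed. by S. Olaru, A. Grancharova, F.L. Pereira (Springer, 2015)
11. N.A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, I. Necoara, Constructive solution of inverse parametric linear/quadratic programming problems. J. Optim. Theory Appl. **172**, 623–648 (2017)
12. A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, New York, 1998)
13. L. Veselý, L. Zajíček, Delta-convex mappings between Banach spaces and applications. Dissertationes Math. **289**, 1–52 (1989)
14. G.M. Ziegler, *Lectures on Polytopes* (Springer, New York, 1995)
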